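# Sharper Guarantees for Elastic Basis Pursuit via Model Size and Total Positivity, with Application to Diffusion-Weighted MRI

Claude

*Autonomous unpublished manuscript*

## Abstract

Signals in diffusion-weighted MRI (DWI), as in many deconvolution problems, are modelled as nonnegative mixtures of kernels with continuous parameters. Zheng, Pestilli and Rokem [1] introduced *elastic basis pursuit* (EBP) for such models and bounded its objective gap after $m$ iterations by $C/\sqrt m$. Later work gives $C/m$ in general, and linear rates for finite families or nondegenerate dual certificates. We prove two improvements for the unmodified algorithm, including its pruning step and inexact oracle.

(1) For every kernel family, the gap is controlled by the Gram determinant of the active set. Hence the size of each model on the path is bounded by the metric entropy of the mixture class at the current accuracy. For the DWI kernel, a model with $K$ oracle-selected fascicles has gap $\exp(-\Omega(\sqrt K\log K))$, whatever the number of measurements.

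(2) For one-parameter totally positive families, such as Gaussian, exponential and Poisson kernels, EBP fits a $k$-component mixture from at least $2k+1$ measurements, down to the noise level, at the rate $\exp(-c\sqrt m)$. No separation or certificate condition is needed. The exponent $\sqrt m$ is sharp for every such family and every mixture with $k\ge3$.

## 1 Introduction

A mixture model explains measurements $(x_i,y_i)$ through a known family of kernels,

$$y_i=\sum_{j=1}^k w_jf_{\theta_j}(x_i)+\xi_i .\tag{1}$$

The weights $w_j>0$, the parameters $\theta_j\in\Theta$ and their number are unknown, and $\xi$ is noise. In DWI, a component represents a fascicle of nerve fibers or a compartment with a given diffusivity.

EBP [1] fits (1) by a continuous version of the Lawson–Hanson method [2]. It adds a kernel that correlates with the residual, refits the weights by nonnegative least squares (NNLS), and discards kernels whose weights vanish. The main theorem of [1], its Proposition 4, bounds the objective gap by $C/\sqrt m$. We ask how accurate the fit must be once the model has a given size, and how quickly a sparse mixture is found.

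### 1.1 Convergence guarantees - existing approaches

Locatello et al. [3] proved the rate $O(1/m)$ for a class of methods containing EBP. They also proved a linear rate governed by a cone width, which is positive for finite families. Related conditional gradient methods have the rate $O(1/m)$ as well [4, 5].

For continuous families, eventual linear convergence is known when the optimal residual provides a dual certificate with finitely many nondegenerate maxima [6, 7, 8]. A recent $o(1/m)$ result for the Frank–Wolfe method also requires a nonzero optimal gradient [9, Proposition 7.1]. These hypotheses fail when the data are an exact mixture, because the optimal residual is then zero. Cutting-plane schemes obtain logarithmic oracle complexity in fixed dimension [10], but they are different algorithms and give no bound for EBP.

For Chebyshev systems [11], a positive mixture is identifiable without any separation of its components [12, 13]. Those results describe the solution of the fitting problem. Propositions 4 and 5 determine the worst-case order of the number of iterations EBP needs to approach it.

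### 1.2 Orthogonal greedy approximation

If weights may be negative and nothing is pruned, EBP becomes the orthogonal greedy algorithm. Barron et al. [14] analyzed that algorithm against an arbitrary comparison model. Siegel and Xu [15] and Li and Siegel [16] improved its rate using the distance from each new kernel to the span of the earlier ones, together with a volume comparison. We borrow the recursion of [14] and both ideas of [15, 16].

Their rates do not transfer to the iteration count of EBP. In $\mathbb R^n$ the orthogonal algorithm stops within $n$ steps, while EBP can run forever. We show that their estimate remains valid for the kernels that *survive* pruning. This observation enters both of our main results.

## 2 Elastic Basis Pursuit

We first absorb the penalty into the data, then describe the iteration, and finally state the convergence results.

### 2.1 Regularization

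As in [1], a penalty $\lambda(c-\|w\|_1)^2$ is handled by appending the coordinate $\sqrt\lambda\,c$ to the data and $\sqrt\lambda$ to each kernel vector. From now on, $y$ and $f_\theta\in\mathbb R^n$ denote the vectors after this transformation, if one is made.

We assume that $\Theta$ is compact and that $f_\theta$ is continuous and nonzero. Put

$$\bar f_\theta=f_\theta/\|f_\theta\|,\qquad \mathcal M=\operatorname{conv}\big(\{0\}\cup\{\bar f_\theta:\theta\in\Theta\}\big).$$

Thus $B\mathcal M$ is the set of mixtures with $\sum_j w_j\|f_{\theta_j}\|\le B$.

### 2.2 From one active set to the next

EBP starts from the pruned NNLS fit on any finite set of parameters. At time $m$ it has an active set $S_m$, a fit $\hat y_m$ with positive weights on $S_m$, and a residual $r_m=y-\hat y_m$. Let $\rho_m=\max_\theta\langle r_m,\bar f_\theta\rangle$. If $\rho_m\le0$, the fit is optimal and stays fixed. Otherwise, step $m$ is as follows.

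1. The oracle returns $t_m\in\Theta$ with
$$\langle r_m,\bar f_{t_m}\rangle\ge\alpha\rho_m,\tag{2}$$
where $0<\alpha\le1$ is fixed.
2. The weights are refitted by NNLS on $S_m\cup\{t_m\}$.
3. The parameters with positive weight form $S_{m+1}$.

The NNLS optimality conditions are

$$\langle r_m,f_\theta\rangle=0\quad(\theta\in S_m),\qquad \langle r_{m+1},f_\theta\rangle\le0\quad(\theta\in S_m\cup\{t_m\}).\tag{3}$$

### 2.3 Convergence Results

*(Section 5 contains the proofs.)*

Let $d_m\le1$ be the distance from $\bar f_{t_m}$ to the span of the surviving kernels $\{f_\theta:\theta\in S_m\cap S_{m+1}\}$.

**Proposition 1.** *At every step, $d_m>0$, $t_m\in S_{m+1}$, and*
$$\|r_m\|^2-\|r_{m+1}\|^2\ge(\alpha\rho_m/d_m)^2.$$

Fix any comparison mixture $y^*\in B\mathcal M$ with $B>0$, and put $\Delta_m=\|r_m\|^2-\|y-y^*\|^2$. For the saturated model of [1], $\Delta_m$ is the objective gap and one can take $2B=B^*$ in the notation of that paper.

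**Proposition 2.** *Suppose $\Delta_m>0$. Take any $K$ parameters that were supplied by the oracle and are simultaneously active at some time $m'\le m$. Let $G$ be the Gram matrix of their normalized kernels. Then*

$$\frac1{\Delta_m}\ \ge\ \frac1{\Delta_0}+\frac{\alpha^2}{4B^2}\left(m-K+\frac{K}{(\det G)^{1/K}}\right).\tag{4}$$

The last fraction is read as zero when $K=0$. Since $\det G\le1$, (4) contains the $O(1/m)$ rate. By the arithmetic–geometric mean inequality it also implies Proposition 4 of [1]. The gain comes from coherence among the active kernels.

Let $\mathcal N(\delta)$ be the least number of balls of radius $\delta$ that cover $\mathcal M$. Let $K_{\rm opt}(\delta)\ge1$ be the least size such that every element of $\mathcal M$ is within $\delta$ of a nonnegative mixture of that size.

**Proposition 3.** *In the setting of Proposition 2,*
$$K\le\log_2\mathcal N\!\left(\frac{\alpha\sqrt{\Delta_m}}{17B}\right).$$
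*Suppose also that the kernels have nonnegative entries, and that $\{\bar f_\theta\}$ contains an $s$-net of size at most $(\Lambda/s)^\nu$ for all $0<s\le1$, where $\Lambda\ge1$. Then, with $\delta=\min\{1,\alpha\sqrt{\Delta_m}/(34B)\}$,*
$$K\le(\nu+1)\,K_{\rm opt}(\delta)\,\log_2\frac{5\Lambda K_{\rm opt}(\delta)}{\delta}.$$

Thus, apart from retained initial parameters, the models of EBP are as small as any method can guarantee over $B\mathcal M$. The losses are a factor $\nu+1$, a logarithm, and a factor $34/\alpha$ in accuracy.

We now turn to the number of iterations. Let $\Theta$ be a compact interval and let $f$ be smooth. We use the following form of total positivity.

> **(TP)** $n\ge2k+1$, and for each $N\le2k+1$, every nontrivial linear combination of $N$ coordinates of $\theta\mapsto f_\theta$ has at most $N-1$ zeros in $\Theta$, counted with multiplicity.

By Rolle's theorem, the zero bound holds for $e^{-x_i\theta}$ with distinct $x_i$. It is preserved under multiplication by a positive function and under a smooth change of variable. It therefore holds for Gaussian location kernels of any width, and for Poisson kernels with $\Theta\subset(0,\infty)$.

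Fix interior points $\theta_1<\dots<\theta_k$ and positive weights $w_i$. Put $\mu^0=\sum_iw_i\delta_{\theta_i}$ and $y^0=\sum_iw_if_{\theta_i}$.

**Proposition 4.** *Assume (TP). There are $C,c>0$, depending only on the kernel family, $\mu^0$ and $\alpha$, with the following property. For every noise vector $\xi$, every initial set and every oracle satisfying (2), EBP applied to $y=y^0+\xi$ satisfies*
$$\|r_m\|\le C\|\xi\|+Ce^{-c\sqrt m}\qquad(m\ge0).$$

For exact data, the objective gap therefore falls below $\varepsilon$ in $O(\log^2(1/\varepsilon))$ iterations. The guarantees of [1] and [3] are $O(\varepsilon^{-2})$ and $O(\varepsilon^{-1})$. The square on the logarithm is necessary.

**Proposition 5.** *Assume (TP), $k\ge3$ and $y=y^0$. There are $\alpha>0$, a finite initial set, an oracle satisfying (2), and $C,c>0$ such that*
$$\|r_m\|\ge ce^{-C\sqrt m}\qquad(m\ge0).$$

Both proofs rest on the same picture. Near the solution, EBP performs a bisection around each true parameter. If one parameter has been located almost exactly, refining the others can prune the far end of its bisection interval. Rebuilding that interval costs logarithmically many steps, and the total number of restarts is at most logarithmic.

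## 3 DWI Results and Discussion

The fascicle kernel of [1] is $f_D(x)=\exp(-b\,x^TDx)$, measured at unit vectors $x_i\in\mathbb R^3$. Let $D$ range over any compact set of symmetric matrices such that the eigenvalues of $bD$ lie in $[0,\beta]$.

**Proposition 6.** *Use this kernel, with or without the penalty of Section 2.1, and let $j\ge1$ be an integer. If at least $4j^2$ oracle-supplied fascicles are simultaneously active at some time up to $m$, then*
$$\Delta_m\le\frac{2B^2e^\beta}{\alpha^2}\cdot\frac{\beta^j}{j^2\,j!}.$$

For fixed $\alpha$ and $\beta$, a model with $\Delta_m\ge\varepsilon B^2$ therefore has
$$O\!\left(\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^2\right)$$
such fascicles. This holds for all data, all measurement directions and all $\lambda$. The rate $O(1/m)$ gives only $O(1/\varepsilon)$. The slow growth is consistent with the plateau in model size observed in [1], although our constants are too large to predict its height.

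Proposition 4 applies to a second DWI problem: estimating a spectrum of diffusivities from measurements at distinct positive $b$-values. The kernel coordinates are then $e^{-b_i\theta}$. The penalty coordinate is a multiple of the same function at $b=0$, so (TP) also holds after regularization. Any mismatch $\sqrt\lambda(c-\|w\|_1)$ becomes one coordinate of $\xi$.

## 4 Conclusions

The kernels that survive pruning control the progress of EBP. For arbitrary families this gives a bound in terms of model size, which is nearly optimal for nonnegative Lipschitz families. For totally positive families it leads to the exact worst-case order $\exp(-\Theta(\sqrt m))$ on sparse mixtures.

The results have three limits. Proposition 2 does not by itself improve the exponent of $m$ for general families. Proposition 4 concerns a scalar parameter, and its constants depend on the mixture and may be very large. Proposition 5 uses an inexact oracle, so sharpness for $\alpha=1$ is not settled here.

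## 5 Supplemental Material

### 5.1 Proofs of the bounds in terms of model size

**Proof of Proposition 1.** By (3), $r_m-r_{m+1}$ is orthogonal to the surviving kernels, and its inner product with $\bar f_{t_m}$ is at least $\alpha\rho_m>0$. Hence
$$\alpha\rho_m\le d_m\|r_m-r_{m+1}\|.$$
Again by (3),
$$\|r_m\|^2-\|r_{m+1}\|^2=\|r_m-r_{m+1}\|^2-2\langle r_{m+1},\hat y_m\rangle\ge\|r_m-r_{m+1}\|^2.$$
This proves the inequality. The decrease is strict and $\hat y_m$ is optimal on $S_m$, so $t_m$ receives positive weight. $\Box$

**Proof of Proposition 2.** For $j\le m$, convexity and (3) give
$$0<\Delta_j\le2\langle r_j,y^*-\hat y_j\rangle=2\langle r_j,y^*\rangle.$$
Thus $\rho_j>0$ and $\Delta_j\le2B\rho_j$. For $j<m$, Proposition 1 now gives
$$\frac1{\Delta_{j+1}}-\frac1{\Delta_j}\ge\frac{\Delta_j-\Delta_{j+1}}{\Delta_j^2}\ge\frac{\alpha^2}{4B^2d_j^2}.\tag{5}$$

Order the $K$ parameters by their last insertion times $j_1<\dots<j_K$ before $m'$. Each stays active from that insertion until $m'$, so the first $l-1$ of them survive step $j_l$. Consequently $d_{j_l}$ is at most the length of the $l$th Gram–Schmidt vector of the $K$ normalized kernels. This gives $\prod_ld_{j_l}^2\le\det G$, and hence
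$$\sum_ld_{j_l}^{-2}\ge K(\det G)^{-1/K}.$$
The other $m-K$ steps have $d_j^{-2}\ge1$. Summing (5) proves (4). $\Box$

**Proof of Proposition 3.** Assume $K\ge1$. By (4),
$$(\det G)^{1/(2K)}\ge\alpha\sqrt{K\Delta_m}/(2B).$$
We compare volumes as in [16, Lemma 2.1]. The simplex spanned by $0$ and the $K$ normalized kernels lies in $\mathcal M$ and has volume $\sqrt{\det G}/K!$. A ball of radius $s$ meets its span in a set of volume at most $(2\pi e/K)^{K/2}s^K$. Using $K!\le K^K$, we get
$$\mathcal N(s)^{1/K}\ge\frac{\alpha\sqrt{\Delta_m}}{2\sqrt{2\pi e}\,Bs}.$$
The first claim follows because $4\sqrt{2\pi e}<17$.

For the second, write $N=K_{\rm opt}(\delta)$. A mixture within $\delta\le1$ of $\mathcal M$ has norm at most $2$. By nonnegativity, each of its coefficients on the normalized kernels is at most $2$. Round its $N$ kernels to a $\delta/(4N)$-net, and round its coefficients down to multiples of $\delta/(2N)$. This moves the mixture by at most $\delta$. Hence
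$$\mathcal N(2\delta)\le(5\Lambda N/\delta)^{(\nu+1)N},$$
and the first claim finishes the proof. $\Box$

**Proof of Proposition 6.** On $[0,\beta]$, the Taylor polynomial of $e^{-s}$ of degree $j-1$ has error at most $\beta^j/j!$, while $e^{-s}\ge e^{-\beta}$. Substitute $s=bx^TDx$. On the unit sphere, the resulting polynomial equals a homogeneous polynomial of degree $2j-2$. These form a space of dimension $j(2j-1)$.

Allow one more dimension for the penalty. All normalized kernels then lie within $\omega=e^\beta\beta^j/j!$ of a subspace of dimension at most $N=2j^2$.

Take $K=2N$ of the active fascicles. The coefficient vectors whose combinations are orthogonal to this subspace form a space of dimension at least $N$. The trace of $G$ on that space is at most $2N\omega^2$. So the $N$ smallest eigenvalues of $G$ sum to at most $2N\omega^2$, and the others sum to at most $\operatorname{tr}G=2N$. Hence $\det G\le(2\omega^2)^N2^N$. If $\Delta_m>0$, (4) gives $\Delta_m\le4B^2\omega/(\alpha^2N)$, as claimed. $\Box$

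### 5.2 The residual near a sparse mixture

Assume (TP). We write $\lesssim$ and $\asymp$ for comparisons up to positive constants. Through (8), these depend only on the kernel family and $\mu^0$. Afterwards they may also depend on $\alpha$.

Let $E$ be the $n\times2k$ matrix with columns $f_{\theta_i},f'_{\theta_i}$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of its range, and put $q(t)=\prod_i(t-\theta_i)^2$.

**Lemma 1.** *The matrix $E$ has rank $2k$. We have $\Pi f_t=q(t)g_t$, where $g$ is smooth and $\langle g_s,g_t\rangle\asymp1$ on $\Theta^2$.*

*If $k\ge3$, there is $z$ in the range of $E$ such that $\phi(t)=\langle z,f_t\rangle$ satisfies*
$$\phi(\theta_i)=0,\qquad\phi'(\theta_i)=\mathbf 1_{i=2},\qquad\phi''(\theta_1)<0<\phi''(\theta_3).$$

**Proof.** By (TP), every $2k\times2k$ minor of $E$ is nonzero. The function $\Pi f_t$ vanishes with its derivative at each $\theta_i$, so $g$ is smooth.

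For a set $T$ of $2k+1$ rows, put $\psi_T(t)=\det[E,f_t]_T$. This is a nontrivial combination of $2k+1$ coordinates, and it vanishes at least doubly at each $\theta_i$. By (TP), $\psi_T/q$ has no zeros and so has constant sign. The Schur complement and Cauchy–Binet formulas give
$$\langle\Pi f_s,\Pi f_t\rangle=\frac{\sum_T\psi_T(s)\psi_T(t)}{\det(E^TE)}.$$
Thus $\langle g_s,g_t\rangle>0$ everywhere, and compactness gives the uniform bounds.

Let $\phi(t)$ be the coefficient of $f'_{\theta_2}$ in the projection of $f_t$ onto the range of $E$. It has the form $\langle z,f_t\rangle$ with $z$ in that range. Let $E(t)$ be $E$ with the column $f'_{\theta_2}$ replaced by $f_t$. By Cramer's rule and Cauchy–Binet, $\phi$ is a convex combination of the functions
$$\phi_T(t)=\det E(t)_T/\det E_T,\qquad|T|=2k,$$
with weights proportional to $(\det E_T)^2$. This is Jacobi's representation of a least-squares solution.

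Each $\phi_T$ vanishes at $\theta_2$ with slope $1$, and at least doubly at the other $\theta_i$. These exhaust the $2k-1$ zeros allowed by (TP). The double zeros are therefore exact and the only sign change is at $\theta_2$. Hence $\phi_T''(\theta_1)<0<\phi_T''(\theta_3)$. $\Box$

Write $f[a,b]=(f_b-f_a)/(b-a)$ and $f[a,a]=f'_a$, and use the same notation for scalar functions. Choose disjoint closed intervals $U_i$ in the interior of $\Theta$, centered at $\theta_i$ and of equal radius. By Lemma 1 we can take the radius so small that:

- $\partial_t^2\big(q(t)\langle g_s,g_t\rangle\big)\asymp1$ for $t\in\bigcup_iU_i$ and $s\in\Theta$;
- the $2k$ vectors $f_{a_i},f[a_i,b_i]$ have smallest singular value $\gtrsim1$ for all $a_i,b_i\in U_i$.

The second property gives a constant $C_0$ such that, for $a_i,b_i,b_i^+\in U_i$ and real coefficients,

$$v=\sum_i\big(\omega_if_{a_i}+u_i^+f[a_i,b_i^+]-u_if[a_i,b_i]\big)
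\ \Longrightarrow\
\max_i|u_i^+-u_i|\le C_0\Big(\|v\|+\max_i|u_i||b_i^+-b_i|\Big).\tag{6}$$

Indeed, replacing $f[a_i,b_i]$ by $f[a_i,b_i^+]$ changes $v$ by $O(|u_i||b_i^+-b_i|)$.

Let $\mu_m$ be the measure of weights at time $m$, and put
$$\epsilon_m=\|r_m\|,\qquad p_m(t)=\langle r_m,f_t\rangle,\qquad P_m=\max_\Theta p_m.$$
We omit $m$ when it is clear. Always $P\lesssim\epsilon$.

**Lemma 2.** *Let $0<\eta\le1/2$ be sufficiently small, and suppose $\|\xi\|\le\eta\epsilon$. The following hold with constants independent of $\eta$.*

*(a) $P\gtrsim\epsilon^2$, $\ \|r-\Pi r\|\lesssim\sqrt{P\epsilon}$, and $Q:=\int q\,d\mu\lesssim\epsilon$.*

*(b) For each fixed interval $U\subset U_i$ of positive radius centered at $\theta_i$,*
$$|\mu(U)-w_i|+\Big|\int_U(t-\theta_i)\,d\mu\Big|\le C_U\epsilon.$$

*(c) If $\epsilon>0$ and $P\le\eta\epsilon$, then $p<0$ outside the interiors of the $U_i$, and $-p''\asymp\epsilon$ on each $U_i$.*

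**Proof.** By (3),
$$\sum_iw_ip(\theta_i)=\epsilon^2-\langle r,\xi\rangle\ge\epsilon^2/2.$$
Since each $p(\theta_i)\le P$, this gives $P\gtrsim\epsilon^2$ and $|p(\theta_i)|\lesssim P$. If $\epsilon>0$, apply Taylor's formula to $p(\theta_i\pm s)\le P$, with $s$ a small multiple of $\sqrt{P/\epsilon}$. It yields $|p'(\theta_i)|\lesssim\sqrt{P\epsilon}$. Thus $\|E^Tr\|\lesssim\sqrt{P\epsilon}$, which proves the second bound in (a). That bound is trivial when $\epsilon=0$.

By Lemma 1, $Q\asymp\|\Pi\hat y\|=\|\Pi(\xi-r)\|\lesssim\epsilon$. This completes (a).

For (b), take intervals of the radius of $U$ around all the $\theta_i$. Taylor expansion gives $\hat y-y^0=Ev+O(Q)$, where $v$ lists their mass errors and first moments. The mass outside these intervals is also $O(Q)$, with a constant depending on the radius. Since $E$ has full column rank and $\|\hat y-y^0\|\lesssim\epsilon$, (b) follows.

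For (c), write $r=-\Pi\hat y+v$ with $v=r-\Pi r+\Pi\xi$. By (a), $\|v\|\lesssim\sqrt\eta\,\epsilon$. For small $\eta$ this forces $Q\asymp\|\Pi\hat y\|\asymp\epsilon$. Moreover,
$$p(t)=-\int q(t)\langle g_s,g_t\rangle\,q(s)\,d\mu(s)+\langle v,f_t\rangle.$$
The last term is $O(\sqrt\eta\,\epsilon)$ in $C^2(\Theta)$. Lemma 1 and the choice of the $U_i$ now give (c). $\Box$

From here on we consider times with
$$\|\xi\|\le\eta\epsilon,\qquad0<\epsilon\le\epsilon_*.$$
The constant $\epsilon_*\le1/e$ is chosen last, small enough for the finitely many requirements below. Let $\ell_i$ be the distance from $\theta_i$ to the active set. By Lemma 2(a,b), each $U_i$ contains an active point and
$$\ell_i^2\lesssim\epsilon.\tag{7}$$
Call a time *slow* if $P\le\eta\epsilon$, and *fast* otherwise.

**Slow times.** By Lemma 2(c), $J_i=\{t\in U_i:p(t)\ge0\}$ is an interval $[a,b]$, possibly a single point. Every active parameter is an endpoint of some $J_i$. Put $h_i=b-a$ and $h=\max_ih_i$. The remainder formula for linear interpolation, together with Lemma 2(a), gives

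$$p(t)\asymp\epsilon(t-a)(b-t)\ \text{ on }J_i,\qquad|p'(a)|\asymp|p'(b)|\asymp\epsilon h_i,\qquad P\asymp\epsilon h^2,\qquad\epsilon\lesssim h^2\lesssim\eta.\tag{8}$$

Fix $\eta$, independently of $\alpha$, so small that also $h\le1/(4C_0)$ at slow times. By (2), $p(t_m)\gtrsim P$. Hence there is $\kappa\in(0,1)$ such that at every slow time

$$t_m\text{ lies in some }J_i,\text{ at distance at least }\kappa h\text{ from both endpoints.}\tag{9}$$

**Fast times.** By Proposition 1, a step at a fast time multiplies $\epsilon$ by at most a fixed factor less than $1$. Also $p(t_m)\gtrsim\epsilon$ and $|p'|\lesssim\epsilon$, so $t_m$ is at distance $\gtrsim1$ from $S_m$. By (7), there are fixed intervals $V_i\subset U_i$, centered at $\theta_i$, that receive no insertion at a fast time.

By Lemma 2(b), choose $A$ so that the barycenters of $\mu|_{U_i}$ and $\mu|_{V_i}$ are always within $A\epsilon$ of $\theta_i$. Call component $i$ *anchored* if $\ell_i\le A\epsilon$, and *bracketed* otherwise. A bracketed component has active points in $V_i$ on both sides of $\theta_i$. At a slow time these are the two endpoints of $J_i$.

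### 5.3 Proof of the upper bound on iterations

Fix $L\ge1$ and consider the interval of times
$$\mathcal T=\{m:\max(e^{-L},\|\xi\|/\eta)\le\epsilon_m\le\epsilon_*\}.$$
It is finite by Proposition 1 and Lemma 2(a), and it contains $O(L)$ fast times. We will show that $|\mathcal T|=O(L^2)$.

**Lemma 3.** *Only $O(L)$ slow times in $\mathcal T$ have an insertion into a bracketed component.*

**Proof.** Fix $i$. Let $m<m'$ be successive slow times, possibly separated by fast times. Then
$$S_{m'}\cap V_i\subset(S_m\cup\{t_m\})\cap V_i\subset J_i(m).$$
If $i$ is bracketed at $m'$, it follows that $\theta_i\in J_i(m')\subset J_i(m)$, and so $\ell_i(m')\le\ell_i(m)$. Thus $\max(\ell_i,A\epsilon)$ is nonincreasing along slow times.

Suppose $i$ is bracketed at $m$ and anchored at $m'$. The active point within $A\epsilon_{m'}$ of $\theta_i$ must then be $t_m$. By (8) and (9),
$$\ell_i(m)\ge\kappa h(m)-A\epsilon_m\gtrsim\sqrt{\epsilon_m}.$$
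If another such transition starts at a later time $m''$, monotonicity gives $\sqrt{\epsilon_{m''}}\lesssim\ell_i(m'')\le A\epsilon_m$. For small $\epsilon_*$ this implies
$$\epsilon_{m''}\le\epsilon_m^{3/2}.\tag{10}$$

Now take a maximal run of successive slow times at which $i$ is bracketed, ending at $m^*$. The intervals $J_i$ are nested along the run. Suppose step $m$ inserts into $J_i$ and $m+1$ belongs to the run. Then $t_m$ becomes an endpoint, so $h_i$ is multiplied by at most $1-\kappa$. Every insertion requires $h_i\gtrsim\sqrt{\epsilon_{m^*}}$. There are therefore $O(\log(1/\epsilon_{m^*}))$ such insertions.

Any other insertion in the run occurs at $m^*$ or immediately before a fast time. By (10), the numbers $\log(1/\epsilon_{m^*})$ sum to $O(L)$ over all runs. Summing over $i$ proves the lemma. $\Box$

Call an interval of times in $\mathcal T$ *quiet* if all its times are slow, $\epsilon_m$ varies by at most a factor $2$ on it, and every step within it inserts into an anchored component.

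**Lemma 4.** *There is a constant $N$ such that, in any quiet interval with at least $N$ steps, $h$ falls below half its initial value.*

**Proof.** Let $H$ and $\epsilon$ be the initial values of $h$ and $\epsilon_m$. Suppose $h\ge H/2$ throughout. We bound the number of steps.

*Step 1: fixed active points.* If component $i$ receives an insertion, let $a_i$ be an active point within $A\epsilon$ of $\theta_i$ at its first insertion. This point was active at all earlier times of the interval.

It also stays active. From that insertion on, (9) shows that the other candidates in $U_i$ at each refit lie on one side of $a_i$, at distance at least $\kappa H/2\gtrsim\sqrt\epsilon$. The barycenter must stay within $2A\epsilon$ of $a_i$, so $a_i$ cannot be pruned.

Let $b_i$ be the other endpoint of the current $J_i$, and put $u_i=\int_{U_i}(t-a_i)\,d\mu$. Then
$$|u_i|\lesssim\epsilon,\qquad\int_{U_i}f_t\,d\mu=\mu(U_i)f_{a_i}+u_if[a_i,b_i].$$
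Since $a_i$ survives each insertion into $J_i$, we have $d_m\lesssim h$. Proposition 1 and (8) give
$$\epsilon_m^2-\epsilon_{m+1}^2\gtrsim\epsilon^2h^2\gtrsim\epsilon^2H^2.\tag{11}$$

*Step 2: the total change in a block.* Consider a block of consecutive steps starting at $m$. Let $I$ be the set of components into which it inserts. Unmarked quantities refer to time $m$, and a superscript $+$ refers to any later time in the block, including its end. Put $u=\max_{i\in I}|u_i|$.

For $i\notin I$, both measures on $U_i$ are supported on the endpoints of $J_i(m)$. We can therefore apply (6) to $\hat y^+-\hat y$, taking $b_i^+=b_i$ for those components. For $i\in I$ we have $|b_i^+-b_i|\le h+h^+\le1/(2C_0)$. Hence
$$\max_{i\in I}|u_i^+-u_i|\le C_0\|r-r^+\|+u/2.\tag{12}$$
By (3), the concavity of $p$ on $U_i$, (8) and (12),
$$\|r\|^2-\|r^+\|^2+\|r-r^+\|^2=2\int p\,d\mu^+\le2\sum_{i\in I}p'(a_i)u_i^+\lesssim\epsilon h\,(u+\|r-r^+\|).$$
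Absorbing the last term into the left side gives
$$\big(\|r\|^2-\|r^+\|^2\big)+\|r-r^+\|^2\lesssim\epsilon h\,(u+\epsilon h).\tag{13}$$

*Step 3: one step increases $h$ by at most a constant factor.* Consider a single insertion $t$ into component $i$, and put $\chi=p-p^+$. Then
$$\|r-r^+\|^2=\int\chi\,d(\mu^+-\mu).$$
For $l\ne i$, the contribution of $U_l$ is $\int_{U_l}p^+d\mu\le0$, by (3). Since $\chi(a_i)=0$, the contribution of $U_i$ is
$$(u_i^+-u_i)\,\chi[a_i,t]+u_i\big(\chi[a_i,t]-\chi[a_i,b_i]\big).$$
By (8), smoothness and (6), respectively,
$$|\chi[a_i,t]|=\frac{p(t)}{|t-a_i|}\lesssim\epsilon h,\qquad|\chi[a_i,t]-\chi[a_i,b_i]|\lesssim h\|r-r^+\|,\qquad|u_i^+-u_i|\lesssim\|r-r^+\|+\epsilon h.$$
Thus $\|r-r^+\|^2\lesssim\epsilon h\|r-r^+\|+\epsilon^2h^2$, so $\|r-r^+\|\lesssim\epsilon h$.

Every $U_l$ contains a point that is active at both times. Comparing the derivatives of $p$ and $p^+$ there, (8) gives a constant $C_1\ge1$ with
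$$h^+\le C_1h.\tag{14}$$

*Step 4: induction on the number of components.* We claim that for $0\le j\le k$ and $R\ge1$ there is a finite $N_j(R)$ with this property: any block that inserts into at most $j$ components and starts with $h\le RH$ has at most $N_j(R)$ steps. We take these functions nondecreasing in $R$, with $N_0=0$.

Let $j\ge1$, use the notation of Step 2, and let $C_2$ be a large constant.

If $u\le C_2\epsilon h$, then (13) bounds the total decrease of the objective by $O(R^2\epsilon^2H^2)$. By (11), the block has $O(R^2)$ steps.

If $u>C_2\epsilon h$, choose $i\in I$ with $|u_i|=u$. For large enough $C_2$, (13) gives $C_0\|r-r^+\|<u/2$ throughout the block. By (12), $u_i^+$ never vanishes, so both endpoints of $J_i$ are always active. Consequently $J_i$ changes only at insertions into it, and each multiplies its length by at most $1-\kappa$. Its length starts at most $RH$, and an insertion requires length at least $\kappa H$. Component $i$ therefore receives $O(1+\log R)$ insertions.

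Removing these steps leaves $O(1+\log R)$ sub-blocks, each inserting into at most $j-1$ components. By (14), a sub-block that starts $s$ steps into the block has at most $N_{j-1}(C_1^sR)$ steps. Bounding the sub-blocks one after another gives a finite $N_j(R)$.

The lemma follows with $N=N_k(1)+1$. $\Box$

**Proof of Proposition 4.** Cut $\mathcal T$ at fast times, at insertions into bracketed components, and wherever $\epsilon_m$ crosses a power of $2$. By Lemma 3 there are $O(L)$ cuts, and the remaining intervals are quiet. On them, (8) gives $e^{-L/2}\lesssim h\lesssim1$. Repeated use of Lemma 4 bounds the length of each by $O(L)$. Hence $|\mathcal T|=O(L^2)$.

It remains to count times with $\epsilon_m>\epsilon_*$ and $\|\xi\|\le\eta\epsilon_m$. If there is one, then $\epsilon_0\le\|y\|\le\|y^0\|+\epsilon_0/2$, so $\epsilon_0\le2\|y^0\|$. Each such time decreases $\epsilon_m^2$ by $\gtrsim\epsilon_*^4$, by Lemma 2(a) and Proposition 1. So there are $O(1)$ of them.

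For a suitable $C$, it follows that
$$m\ge CL^2\quad\Longrightarrow\quad\epsilon_m\le\max(e^{-L},\|\xi\|/\eta).$$
For $m\ge C$, take $L=\sqrt{m/C}$. For smaller $m$, use $\epsilon_m\le\|y^0\|+\|\xi\|$. $\Box$

### 5.4 Proof of the lower bound on iterations

**Proof of Proposition 5.** *Step 1: construction.* Take $\phi$ from Lemma 1. For a small $\gamma>0$, define $\gamma_1,\gamma_3>0$ by
$$-\tfrac14w_1\phi''(\theta_1)\gamma_1^2=2\gamma^2,\qquad\tfrac14w_3\phi''(\theta_3)\gamma_3^2=\gamma^2.$$
For $i\in\{1,3\}$, put $s_{i,j}=\theta_i+\gamma_i(-\tfrac12)^j$. We say that the interval with endpoints $s_{i,j},s_{i,j+1}$ has *level* $j$. It contains $\theta_i$, and its midpoint is $s_{i,j+2}$.

Initialize on the points $s_{i,0},s_{i,1}$ for $i\in\{1,3\}$ and the exact parameters $\theta_i$ for all other $i$. Linear interpolation gives $\epsilon_0\lesssim\gamma^2$. For small $\gamma$, Section 5.2 applies from the start, and components $1$ and $3$ are bracketed.

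We will maintain two properties.

- Components $1$ and $3$ are always bracketed. At slow times, $J_1$ and $J_3$ have levels $j_1$ and $j_3$ with $j_1-j_3\in\{0,1\}$.
- Every other $\theta_i$ is always active.

The oracle finds a maximizer of $p$ and returns it, with one exception. If the time is slow and the maximizer lies in $U_1\cup U_3$, it returns the midpoint of $J_1$ when $j_1=j_3$, and the midpoint of $J_3$ otherwise. Call this a *midpoint step*.

At a midpoint step, (8) gives $h\asymp h_1\asymp h_3$ and $p(t_m)\gtrsim P$. The constants depend only on the kernel family and $\mu^0$. So (2) holds for some $\alpha>0$ that does not depend on $\gamma$. Fix this $\alpha$, then $V_i$, $A$ and $\epsilon_*$, and finally $\gamma$. Residual norms strictly decrease, so the rule defines a function of the residual along the run. At all other inputs, use an exact oracle.

*Step 2: the two properties persist.* Only midpoint steps insert into $V_1$ or $V_3$. The midpoint is at distance $h_i/6\gtrsim\sqrt\epsilon$ from $\theta_i$, so the component stays bracketed. At the next slow time, its two active points lie on opposite sides of $\theta_i$ and belong to $\{s_{i,j},s_{i,j+1},s_{i,j+2}\}$. Its level is therefore $j$ or $j+1$. If the very next time is slow, the level is $j+1$, because the inserted point is active.

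For $i\notin\{1,3\}$, Lemma 2(b) makes $\theta_i$ active initially. Every other candidate in $V_i$ was inserted at a slow time, so it is at distance $\gtrsim\sqrt\epsilon$ from $\theta_i$. All these candidates lie in the most recent $J_i$, which has $\theta_i$ as an endpoint. The barycenter bound therefore prevents $\theta_i$ from being pruned.

Let $j$ be the value of $j_3$ at the most recent slow time, or $0$ if there has been none. By (7),
$$\epsilon\gtrsim\ell_1^2\gtrsim\gamma^24^{-j}.\tag{15}$$
The first inequality is valid also when $\epsilon=0$, so the run never terminates. At a midpoint step, (8) and (15) give
$$\epsilon\asymp h^2\asymp\gamma^24^{-j}.\tag{16}$$

*Step 3: each midpoint step raises $P/\epsilon$ to order one.* At a slow time put $u_2=\int_{U_2}(t-\theta_2)\,d\mu$. Since $z$ lies in the range of $E$ and $\langle z,y^0\rangle=0$, Lemma 2(a) gives
$$\int\phi\,d\mu=-\langle z,r\rangle=O(\epsilon h).$$

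We expand the left side around each $\theta_i$. For $i\notin\{1,3\}$, at most one point other than $\theta_i$ is active in $U_i$. By Lemma 2(b), the second moment about $\theta_i$ is $O(\epsilon h)$. For $i\in\{1,3\}$ with $J_i=[a,b]$, the identity $\int_{U_i}(t-a)(t-b)\,d\mu=0$ and Lemma 2(b) give
$$\int_{U_i}(t-\theta_i)^2d\mu=\tfrac12w_i\gamma_i^24^{-j_i}+O(\epsilon h).$$
Third-order terms contribute $O(hQ)=O(\epsilon h)$. Therefore
$$u_2=\gamma^2\big(2\cdot4^{-j_1}-4^{-j_3}\big)+O(\epsilon h).\tag{17}$$
The main term is $\gamma^24^{-j}$ at levels $(j,j)$, and $-\tfrac12\gamma^24^{-j}$ at levels $(j+1,j)$.

Let step $m$ be a midpoint step. By (16), the main term in (17) determines the sign of $u_2$ at time $m$, provided $\gamma$ is small. This step adds no point to $U_2$, so at time $m+1$ the moment $u_2$ has the same sign or is zero.

If time $m+1$ is slow, the main term has changed sign and has size $\gtrsim\epsilon_m$. Then (17) forces $h(m+1)\gtrsim1$. If time $m+1$ is fast, then $P_{m+1}>\eta\epsilon_{m+1}$. In both cases,
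$$P_{m+1}/\epsilon_{m+1}\gtrsim1.\tag{18}$$

*Step 4: other steps lower $P/\epsilon$ by at most a constant factor.* This is clear if the next time is fast. Suppose it is slow. The active point $t_m$ lies outside $V_1\cup V_3$, so it belongs to some $U_i$ with $i\notin\{1,3\}$. Then $t_m$ and $\theta_i$ are the endpoints of $J_i(m+1)$, and
$$h(m+1)\ge\operatorname{dist}(t_m,S_m)\gtrsim\sqrt{P_m/\epsilon_m}.$$
The last inequality follows from (8) and (9) when $m$ is slow, and from $\operatorname{dist}(t_m,S_m)\gtrsim1$ when $m$ is fast. By (8),
$$P_{m+1}/\epsilon_{m+1}\gtrsim P_m/\epsilon_m.\tag{19}$$

*Step 5: counting.* At a midpoint step with $j_3=l$, (8) and (16) give $P/\epsilon\lesssim4^{-l}$. By (18) and (19), at least $cl-C$ steps have passed since the preceding midpoint step, if there was one.

To reach $j_3=j$, the run must make a midpoint step at each level $l<j$. Summing shows that at time $m$ we have $j\le C'(1+\sqrt m)$. Inequality (15) now gives $\epsilon_m\ge c''e^{-C''\sqrt m}$. $\Box$
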